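# Exact Efficiency Bounds for the Density of Individual Treatment Effects in Nonseparable Triangular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the triangular model with a binary treatment, a binary instrument and rank invariance, Ma, Marmer and Yu (2023) show that estimating the individual treatment effects (ITEs) adds a first-stage term to the variance of the kernel estimator of their density. This paper determines how much of that term is unavoidable. We consider a density of Hölder smoothness $\beta>1$ on an interval free of critical values of the effect function, under compact-support and overlap conditions. We derive the exact local minimax constant for sup-norm loss at smooth data generating processes. If the selection probabilities, as functions of the outcome rank, are Lipschitz but less smooth than the density, none of the term can be removed. If they are smoother than the density by any amount, the term is multiplied by the first-stage $R^2$ at the relevant ranks, and the strength of the instrument drops out of the bound. A new estimator has this reduced variance, and the bound cannot be improved even when the selection mechanism is known. We also obtain the minimax rate when the complier share tends to zero polynomially more slowly than $n^{-1/2}$.

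## 1 Introduction

Under rank invariance, a binary instrument identifies the treatment effect of every individual (Vuong and Xu, 2017). Feng, Vuong and Xu (2020, FVX hereafter) estimate these effects and smooth the estimates to obtain the density of the ITE. Ma, Marmer and Yu (2023, MMY hereafter) prove that this estimator converges at the rate of Stone (1982). They also show that its asymptotic variance has two parts: the variance that would arise with observed ITEs, and a first-stage term. The first-stage term is inversely proportional to the squared complier probability and can be much the larger part. Ma, Marmer and Yu (2025) find a similar inflation for the distribution and quantile functions.

These results describe particular estimators. Since the rate is already optimal, the remaining question is whether the first-stage term belongs to the estimation problem itself. We show that the answer depends on the smoothness $\gamma\ge1$ of the selection probabilities, viewed as functions of the outcome rank, relative to the smoothness $\beta>1$ of the ITE density. The index $\gamma$ is a property of the copula of the two disturbances and does not involve the outcome equation. MMY impose the same order of smoothness on both, which turns out to be the boundary case. Our results concern one covariate cell and an interval without critical values of the effect function, under the support and overlap conditions of Assumption 1.

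Our first contribution is an estimator that uses the instrument only to estimate a single selection curve, and smooths that curve. When $\gamma>\beta$, it has the bias of the FVX estimator, but its first-stage variance is multiplied by the squared correlation between treatment and instrument at the relevant ranks. The resulting variance is that of a randomized experiment with full compliance.

Our second contribution is a pair of exact lower bounds, local to smooth data generating processes (DGPs). When $\gamma>\beta$, the reduced variance determines the minimax constant for sup-norm loss, and knowing the selection mechanism would not lower it. When $\gamma<\beta$, or when $\gamma=\beta$ and the Hölder ball for selection is large enough, the constant is determined by the variance of MMY. Both bounds also limit the width of uniform confidence bands (UCBs).

Our third contribution allows a complier share of order $\pi_n\ge n^{-1/2+a}$, $a>0$. The minimax rate is then
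$$
\left(\frac{\log n}{n}\right)^{\beta/(2\beta+1)}\vee\left(\frac{\log n}{n\pi_n^2}\right)^{\bar\gamma/(2\bar\gamma+1)},\qquad \bar\gamma:=\beta\vee\gamma .
$$
As long as the second term is of smaller order than the first, a weakening instrument affects neither the rate nor the constant.

Exact sup-norm constants originate with Korostelev (1993) and Donoho (1994). Korostelev and Nussbaum (1999) treat densities of observed variables. We borrow from this literature the optimal recovery argument and the prior on many separated bumps. What is new is the least favorable perturbation of the structural model and the estimator that matches it.

Correcting for selection by a copula-dependent shift of quantile levels goes back to Arellano and Bonhomme (2017); see also Chernozhukov, Fernández-Val, Han and Wüthrich (2024). Those papers restrict the copula to obtain identification, whereas our model is identified already. The idea of estimating a simple bias separately from a complex signal appears in data fusion (Kallus, Puli and Shalit, 2018) and transfer learning (Wang, Oliva, Schneider and Póczos, 2016; Cai and Pu, 2024). There, two samples are available. Here both components come from one sample.

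Section 2 introduces the model and the estimators. Section 3 gives their asymptotic properties, Section 4 the lower bounds, and Section 5 a numerical illustration. All proofs are in the appendices.

## 2 Model and estimators

We condition on one value of the discrete covariates and normalize the outcome disturbance to a rank $U$ that is uniform on $[0,1]$. The model is
$$
Y=q_D(U),\qquad D=\mathbb 1(\eta\le s(Z)),
$$
where $q_0,q_1$ are strictly increasing and $Z\in\{0,1\}$ is independent of $(U,\eta)$, with $p:=\Pr[Z=1]$. The ITE is $\Delta=\delta(U)$, where $\delta:=q_1-q_0$, and $f$ denotes its density. The data are $n$ i.i.d. copies of $(Y,D,Z)$. Write
$$
e_z(u):=\Pr[D=1\mid U=u,Z=z]=e(u)+(z-p)\,\pi\,c(u). \tag{1}
$$
Thus $e(u)$ is the treatment probability and $\pi c(u)$ the complier probability at rank $u$. The scale $\pi\in(0,1]$ lets the strength of the instrument vary with $n$. The law of the data is determined by $\pi$ and $\theta:=(q_0,q_1,e,c,p)$.

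Any pair $0<e_0<e_1<1$ comes from a selection equation of this form. To see this, take $s(z)=z+1$ and let $\eta$, given $U$, be a mixture of smooth densities on $[0,1]$, $[1,2]$ and $[2,3]$ with weights $e_0$, $e_1-e_0$ and $1-e_1$.

Define the *selection curve* $H(u):=\int_0^ue$, and put $H_1:=H$ and $H_0(u):=u-H(u)$. Extend $H_d^{-1}$ to $\mathbb R$ by the constants $0$ and $1$. Then $Q_d:=q_d\circ H_d^{-1}$ inverts $y\mapsto\Pr[Y\le y,D=d]$, and
$$
\delta(u)=Q_1(H(u))-Q_0(u-H(u)). \tag{2}
$$
The functions $Q_d$ are identified without the instrument, which is needed only for $H$. Let $G_d(t):=\mathrm E[(Z-p)\mathbb 1(D=d,Y\le Q_d(t))]$. By (1),
$$
G_d(H_d(u))=(2d-1)\,p(1-p)\,\pi\int_0^uc . \tag{3}
$$
Hence $H(u)$ is the root of $\Phi_u(t):=G_1(t)+G_0(u-t)$. This is the moment condition of Chernozhukov and Hansen (2005), written in within-group ranks.

Let $n_d$ be the size of the group with $D_i=d$, and let $k_d(t):=(\lceil nt\rceil\vee1)\wedge n_d$. Let $\hat Q_d(t)$ be the $k_d(t)$-th smallest outcome in that group. Define
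$$
\hat G_d(t):=\frac1n\sum_{i=1}^n(Z_i-\bar Z)\mathbb 1\big(D_i=d,\,Y_i\le\hat Q_d(t)\big),\qquad \hat\Phi_u(t):=\hat G_1(t)+\hat G_0(u-t).
$$
Let $\check H(u)$ be the smallest minimizer of $|\hat\Phi_u|$ over $\{0,1/n,\dots,1\}$.

Take kernels $K,W$ and bandwidths $h,b$, and write $K_h:=K(\cdot/h)/h$. The smoothed selection curve is $\hat H(u):=\int W_b(u'-u)\check H(u')\,du'$ when the window lies in $[0,1]$, and $\hat H(u):=\check H(u)$ otherwise. Our estimator is
$$
\hat f(v):=\int_0^1K_h\Big(\hat Q_1(\hat H(u))-\hat Q_0(u-\hat H(u))-v\Big)\,du. \tag{4}
$$
The estimator $\check f$ is defined by (4) with $\check H$ in place of $\hat H$. Both are set to zero if a group is empty.

## 3 Asymptotic properties of the estimators

### 3.1 Assumptions

For $s>0$, let $\underline s$ be the largest integer strictly below $s$, and define
$$
[g]_s:=\sup_{x\ne y}\frac{|g^{(\underline s)}(x)-g^{(\underline s)}(y)|}{|x-y|^{s-\underline s}},\qquad \|g\|_{C^s}:=[g]_s\vee\max_{j\le\underline s}\|g^{(j)}\|_\infty .
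$$
We write $\|\cdot\|_I$ for the sup-norm on $I$ and $\|\cdot\|_2$ for the $L^2$ norm. Fix $\beta>1$, $\gamma\ge1$, $L>0$, $M>2$, and nondegenerate compact intervals $I,J$ with $I\subset\operatorname{Int}J$.

**Assumption 1 (DGP).** *$\theta$ belongs to the set $\Theta$ defined by the following conditions.*

*(a) $\|q_d\|_{C^2}\le M$ and $q_d'\ge1/M$ for $d=0,1$.*

*(b) $\|e\|_{C^\gamma}\le M$, $\|c\|_{C^\gamma}\le M$ and $c\ge1/M$. Moreover, $p$, $e-pc$ and $e+(1-p)c$ lie in $[1/M,1-1/M]$.*

*(c) $\delta^{-1}(J)$ is a nonempty subset of $(0,1)$ on which $|\delta'|\ge1/M$.*

*(d) $[f]_\beta\le L$ on $J$.*

Part (b) requires compliers, always-takers and never-takers at every rank. Part (c) excludes critical values of $\delta$, at which the density is unbounded, but $\delta$ need not be monotone. Under (c), $\delta^{-1}(J)$ consists of at most $M/|J|$ disjoint intervals, each mapped monotonically onto $J$. Let $u_j:J\to(0,1)$ be the inverse branches and $f_j:=|u_j'|$, so that $f=\sum_jf_j$ on $J$.

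**Assumption 2 (Instrument).** *$\pi=\pi_n$ satisfies $n^{-1/2+a}\le\pi_n\le1$ for some $a>0$ and all large $n$.*

**Assumption 3 (Kernels).** *$K$ and $W$ are compactly supported, twice continuously differentiable, and integrate to one. The moments of $K$ of orders $1,\dots,\underline\beta$ and of $W$ of orders $1,\dots,\underline\gamma$ vanish.*

### 3.2 Rate of convergence and asymptotic distribution

Put
$$
\lambda:=\sqrt{\log n/n},\qquad\Lambda:=\lambda/\pi,\qquad\rho:=b^\gamma+\Lambda/\sqrt b .
$$
Let $m_h(v):=\mathrm E[K_h(\Delta-v)]$ be the mean of the infeasible estimator that uses the true ITEs. With $w:=(1-e)q_1'+eq_0'$, define two weights, in which all functions are evaluated at $u$:
$$
\omega_*(u,d,z):=1+\frac{w}{\delta'}\,\frac{d-e}{e(1-e)},\qquad
\omega_{\rm IV}(u,d,z):=1+\frac{w}{\delta'}\,\frac{z-p}{p(1-p)\pi c}.
$$
Let $\mathbb P_n$ and $\mathbb P$ be the empirical and population laws of $(U,D,Z)$. Lemma 4 in Appendix A shows that, under the bandwidth conditions stated there and uniformly in $v\in I$,
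$$
\hat f(v)-m_h(v)=(\mathbb P_n-\mathbb P)[\omega_*K_h(\Delta-v)]+O_p\big(\rho+\lambda\sqrt\rho/h\big), \tag{5}
$$
$$
\check f(v)-m_h(v)=(\mathbb P_n-\mathbb P)[\omega_{\rm IV}K_h(\Delta-v)]+O_p\big(\Lambda+\Lambda^{3/2}/h\big). \tag{6}
$$
By (1), $\omega_*=\mathrm E[\omega_{\rm IV}\mid U,D]$. Smoothing the selection curve therefore averages the instrument out of the leading term.

Let $\nu_*:=e(1-e)$ and $\nu_{\rm IV}:=p(1-p)\pi^2c^2$. The two variances are
$$
V_*(v):=f(v)+\sum_j\frac{w^2}{\nu_*|\delta'|^3}(u_j(v)),\qquad
V_{\rm IV}(v):=f(v)+\sum_j\frac{w^2}{\nu_{\rm IV}|\delta'|^3}(u_j(v)). \tag{7}
$$

**Theorem 1.** *Let Assumptions 1–3 hold and $h,b\to0$. The following bounds hold uniformly over $\Theta$.*

*(a) If $h\ge\lambda$ and $b\ge\Lambda$, then $\|\hat f-f\|_I=O_p(h^\beta+\lambda/\sqrt h+\rho)$.*

*(b) If $h\ge\Lambda$, then $\|\check f-f\|_I=O_p(h^\beta+\Lambda/\sqrt h)$.*

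**Theorem 2.** *Let Assumptions 1–3 hold, fix $\theta$ and $v\in I$, and let $h\propto n^{-\varsigma}$ with $0<\varsigma<1/3$.*

*(a) If $b\ge\Lambda$ and $\rho\sqrt{nh}\to0$, then $\sqrt{nh}\,(\hat f(v)-m_h(v))\to_d\mathrm N(0,V_*(v)\|K\|_2^2)$.*

*(b) If $\pi$ is fixed, then $\sqrt{nh}\,(\check f(v)-m_h(v))\to_d\mathrm N(0,V_{\rm IV}(v)\|K\|_2^2)$.*

**Remark 1.** The functions $\zeta_d$ of MMY equal $(2d-1)\pi c/q_d'$ at $q_d(u)$. Hence $V_{\rm IV}\|K\|_2^2$ is the variance $\mathscr V_1+\mathscr V_2$ of the FVX estimator in their Theorem 2. The summands of the two sums in (7) have the ratio
$$
\nu_{\rm IV}(u)/\nu_*(u)=\operatorname{Corr}(D,Z\mid U=u)^2,
$$
which is the first-stage $R^2$ at rank $u$. The variance $V_*$ involves none of $\pi$, $c$ and $p$. Branch by branch, it is the value of MMY's formula in an experiment with $D=Z$ and assignment probability $e(u_j(v))$.

**Remark 2.** If $\gamma>\beta$ and $\pi$ is fixed, then $h\propto n^{-1/(2\beta+1)}$ and $b=h\log^2n$ satisfy the conditions of part (a). The estimator is centered at $m_h$, so smoothing the selection curve adds no first-order bias.

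## 4 Lower bounds

Variance comparisons at a fixed DGP do not establish efficiency, because further smoothing can lower the variance at the cost of bias at nearby DGPs. We therefore use the minimax criterion
$$
\mathcal R_n(t;\Theta'):=\inf_T\sup_{\theta\in\Theta'}\Pr\nolimits_{\theta,\pi_n}\big[\|T-f_\theta\|_I>t\big],
$$
where the infimum is over all estimators. With $\bar\gamma=\beta\vee\gamma$, put
$$
r_n:=\lambda^{2\beta/(2\beta+1)},\qquad s_n:=\Lambda^{2\bar\gamma/(2\bar\gamma+1)} .
$$

### 4.1 Exact constants

Call $\theta^\circ\in\Theta$ a *smooth interior point* if its component functions are infinitely differentiable and all inequalities in Assumption 1 are strict. Let $\Theta_\varepsilon$ be the set of $\theta\in\Theta$ for which $q_d,q_d',e,c,p$ are uniformly within $\varepsilon$ of their values at $\theta^\circ$. We say that the *local minimax constant* at $\theta^\circ$ is $C^\circ$ if both of the following hold:

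- for every $t<C^\circ$ and every $\varepsilon>0$, $\mathcal R_n(tr_n;\Theta_\varepsilon)\to1$;
- for every $t>C^\circ$ there is an $\varepsilon>0$ with $\mathcal R_n(tr_n;\Theta_\varepsilon)\to0$.

Let $A_\beta:=\sup\{g(0):[g]_\beta\le1,\ \|g\|_2\le1\}$, where $g$ ranges over functions on $\mathbb R$, and define
$$
\mathcal C(x):=A_\beta\,L^{1/(2\beta+1)}\left(\frac{2x}{2\beta+1}\right)^{\beta/(2\beta+1)} .
$$
Let $\bar V_*$ and $\bar V_{\rm IV}$ be the maxima over $I$ of the variances (7) at $\theta^\circ$.

**Theorem 3.** *Let Assumption 2 hold and let $\theta^\circ$ be a smooth interior point of $\Theta$.*

*(a) For every $t<\mathcal C(\bar V_*)$ and $\varepsilon>0$, $\mathcal R_n(tr_n;\Theta_\varepsilon)\to1$. This remains true when $(e,c,p)$ is known.*

*(b) If $\gamma>\beta$ and $s_n=o(r_n)$, the local minimax constant is $\mathcal C(\bar V_*)$. The second condition follows from the first when $\pi$ is fixed.*

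*(c) Let $\pi$ be fixed. Suppose that $\gamma<\beta$, or that $\gamma=\beta$ and $M$ exceeds a finite number depending only on $(\theta^\circ,I,\beta,L,\pi)$. Then the local minimax constant is $\mathcal C(\bar V_{\rm IV})$.*

*The upper bounds in (b) and (c) are achieved by $\hat f$ and $\check f$, respectively, with suitable kernels and bandwidths.*

**Remark 3.** For observed variables, the argument of $\mathcal C$ is the maximum of the density (Korostelev and Nussbaum, 1999). Here $f<V_*<V_{\rm IV}$. MMY trace the first-stage term to discontinuities in the first-stage linearization. Theorem 3 shows exactly how much of it can be removed by smoothing, and that the rest cannot be removed by any method.

**Remark 4.** Suppose a UCB has asymptotic coverage at least $1-\alpha$ uniformly over $\Theta_\varepsilon$, and let $t$ be below the relevant constant. Apply the lower bound to the midpoint of the band. Along some sequence in $\Theta_\varepsilon$, the maximal half-width then exceeds $tr_n$ with probability at least $1-\alpha-o(1)$.

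**Remark 5.** The lower bounds do not exploit the low smoothness allowed by Assumption 1(a). The least favorable DGPs are infinitely differentiable, and $\|q_d\|_{C^{\beta+1}}$ and $\|e_z\|_{C^\beta}$ stay bounded as $n\to\infty$. For integer $\beta$, these are the orders of smoothness that MMY assume.

**Remark 6.** We do not determine the constant when $\gamma=\beta$ and $M$ is small. For fixed $\pi$, the proof then gives the lower bound $\mathcal C(\bar V_*)$ and the upper bound $\mathcal C(\bar V_{\rm IV})$. We also do not study adaptation to unknown smoothness.

### 4.2 Weak instruments

**Theorem 4.** *Let Assumption 2 hold and let $M$ exceed a finite number depending only on $J$. There are constants $0<t_1<t_2$ such that*
$$
\mathcal R_n\big(t_1(r_n\vee s_n);\Theta\big)\to1\qquad\text{and}\qquad\mathcal R_n\big(t_2(r_n\vee s_n);\Theta\big)\to0 .
$$

**Remark 7.** If $\gamma\le\beta$, the effective sample size is $n\pi_n^2$, and any $\pi_n\to0$ slows the rate. If $\gamma>\beta$, put
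$$
\pi_n^*:=(\log n/n)^{(\gamma-\beta)/(2\gamma(2\beta+1))}.
$$
When $\pi_n/\pi_n^*\to\infty$, Theorem 3(b) applies and even the constant is unaffected. When $\pi_n/\pi_n^*\to0$, the rate $r_n$ is unattainable.

## 5 Numerical illustration

MMY's application uses the same-sex instrument of Angrist and Evans (1998), for which the treatment probabilities are $0.432$ and $0.372$. Suppose that these values hold at the ranks corresponding to $I$, that $p=1/2$, and that $q_1'=1.5\,q_0'$.

Then $\nu_{\rm IV}=0.0009$, $\nu_*\approx0.240$ and $(w/\delta')^2\approx6.75$. By (7), $V_{\rm IV}\approx7500f$ and $V_*\approx29f$. For $\beta=2$, the two constants in Theorem 3 differ by a factor of about $9.2$.

This is an asymptotic comparison. With a complier share of $0.06$, the term $s_n$ becomes negligible only in very large samples, and the full factor should not be expected in smaller ones.

## Appendix A Proofs of Theorems in Section 3

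### A.1 Notation

In this appendix, $n$ is large and constants depend only on $(\beta,\gamma,L,M,I,J,K,W)$. In particular, they do not depend on $\theta$ or $\pi$.

Fix a compact interval $I'\subset\operatorname{Int}J$ with $I\subset\operatorname{Int}I'$, and put $B_j:=u_j(I')$. Since $|\delta'|\le M$ and $\delta(0),\delta(1)\notin J$, there is a constant $\kappa>0$ with $B_j\subset[2\kappa,1-2\kappa]$ for all $j$. The functions $f_j$ are bounded and Lipschitz. So are $Q_d'$ and $G_d'/\pi$ on $[0,H_d(1)]$. We write $K_h'$ for the derivative of $K_h$. Define
$$
\xi_{dz}(u):=(\mathbb P_n-\mathbb P)\mathbb 1(U\le u,D=d,Z=z),\qquad \xi_d:=\sum_z\xi_{dz},\qquad\chi_d:=\sum_z(z-p)\xi_{dz},
$$
and $\chi:=\chi_0+\chi_1$. Note that $\chi(1)=\bar Z-p$.

Call a function $g$ *$\tau$-regular* if $|g|\le C\tau$ and $|g(u)-g(u')|\le C\tau\sqrt{|u-u'|+\tau}$. This property is preserved under sums, multiplication by bounded Lipschitz functions, Lipschitz changes of the argument, and addition of $O(\tau^{3/2})$ terms. For $h\ge\tau$, it implies
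$$
|g(u)-g(u')|\le C(\tau/\sqrt h)\,(h+|u-u'|). \tag{8}
$$

### A.2 Proofs

**Lemma 1.** *On an event $\mathcal E$ of probability at least $1-C/n$, all four $\xi_{dz}$ are $\lambda$-regular.*

**Proof.** For $u,u'\in\{0,1/n,\dots,1\}$, Bernstein's inequality gives $|\xi_{dz}(u)-\xi_{dz}(u')|\le C(\lambda\sqrt{|u-u'|}+\lambda^2)$ with probability at least $1-2n^{-3}$. Take a union bound. By monotonicity of distribution functions, moving off the grid adds $O(\lambda^2)$. Finally, $\xi_{dz}(0)=0$. ∎

**Lemma 2.** *The following hold on $\mathcal E$.*

*(i) $\hat Q_d-Q_d=O(\lambda)$ on $\mathbb R$, and $\check H-H=O(\Lambda)$ on $[0,1]$.*

*(ii) If $u\in[\kappa,1-\kappa]$ and $|t-H_d(u)|\le\tau$, where $\lambda\le\tau\to0$, then*
$$
\hat Q_d(t)-Q_d(t)=-\frac{q_d'(u)}{H_d'(u)}\,\xi_d(u)+O(\lambda\sqrt\tau).
$$

*(iii) On $[\kappa,1-\kappa]$,*
$$
\check H-H=(1-e)\xi_1-e\,\xi_0-\frac{e(1-e)}{p(1-p)\pi c}\{\chi(u)-u\chi(1)\}+O(\Lambda^{3/2}).
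$$
*In particular, $\check H-H$ is $\Lambda$-regular there.*

**Proof.** Let $\hat U=\hat U_d(t)$ be the latent rank of the observation $\hat Q_d(t)$. By the definitions,
$$
H_d(\hat U)+\xi_d(\hat U)=k_d(t)/n,\qquad \hat Q_d(t)=Q_d(H_d(\hat U)),
$$
$$
\hat G_d(t)=G_d(H_d(\hat U))+\chi_d(\hat U)-\chi(1)k_d(t)/n .
$$
The number $k_d(t)/n$ is within $1/n+|\xi_d(1)|$ of the projection of $t$ onto $[0,H_d(1)]$. Hence $\hat Q_d-Q_d$, $\hat G_d-G_d$ and $\hat\Phi_u-\Phi_u$ are $O(\lambda)$ everywhere.

By (3), $\Phi_u$ is nondecreasing and Lipschitz, with slope at least $\pi/C$ on $[0,H_1(1)]\cup[u-H_0(1),u]$. This set contains every point within $1/(2M)$ of $H(u)$, because $e\ge1/M$ and $1-e\ge1/M$. Thus $|\Phi_u(t)|\ge\pi|t-H(u)|/C$ for $t\in[0,1]$. Comparing $\check H(u)$ with the grid point nearest to $H(u)$ gives $\Phi_u(\check H(u))=O(\lambda)$. This proves (i).

For $u,t$ as in (ii), we have $k_d(t)/n=t+O(1/n)$ and $\hat U=u+O(\tau)$. By Lemma 1,
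$$
H_d(\hat U)=t-\xi_d(u)+O(\lambda\sqrt\tau).
$$
Since $Q_d'$ and $G_d'$ are Lipschitz, this gives (ii) and
$$
\hat G_d(t)-G_d(t)=-G_d'(H_d(u))\xi_d(u)+\chi_d(u)-\chi(1)H_d(u)+O(\lambda\sqrt\tau). \tag{9}
$$

For $u\in[\kappa,1-\kappa]$ we have $\hat\Phi_u(0)<0<\hat\Phi_u(1)$, because $\lambda=o(\pi)$. The increments of $\hat\Phi_u$ on the grid are at most $2/n$, so $\hat\Phi_u(\check H(u))=O(1/n)$. By (3) and (i),
$$
\Phi_u(\check H(u))=\frac{p(1-p)\pi c}{e(1-e)}(\check H-H)(u)+O(\pi\Lambda^2).
$$
Add (9) for $d=0,1$, with $\tau=C\Lambda$, and solve for $\check H-H$. Since $\lambda\sqrt\Lambda/\pi=\Lambda^{3/2}$, part (iii) follows. ∎

The next lemma is deterministic. Its first conclusion allows errors in the estimated ITEs that are larger than the bandwidth, as can happen with a weak instrument.

**Lemma 3.** *Let $X$ be measurable with $|X|\le a_0$ on $[0,1]$ and $|X(u)-X(u')|\le a_1(h+|u-u'|)$ on each $B_j$. Put $F(v):=\int_0^1K_h(\delta(u)+X(u)-v)\,du$. If $a_0,a_1,h$ are small enough, then $\|F-m_h\|_I=O(a_0+a_1)$. If also $a_0=O(h)$, then, uniformly on $I$,*
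$$
F(v)-m_h(v)=\sum_jf_j(v)\int K_h'(x-v)X(u_j(x))\,dx+O(a_0+a_1h+a_0a_1/h).
$$

**Proof.** Only the sets $B_j$ contribute to $F(v)$. With $X_j:=X\circ u_j$, branch $j$ contributes $\int_{I'}K_h(x+X_j(x)-v)f_j(x)\,dx$. Moreover,
$$
|X_j(x)-X_j(x')|\le Ma_1(h+|x-x'|).
$$
The function $x+X_j(x)-v$ changes sign on $I'$. Bisection therefore gives an $x_0$ with $|x_0+X_j(x_0)-v|\le h$. Put $t:=X_j(x_0)$.

When $Ma_1\le1/2$, both $K_h(x+X_j(x)-v)$ and $K_h(x+t-v)$ vanish unless $|x-x_0|\le Ch$. On that window, $X_j(x)-t=O(a_1h)$. Since $f_j$ is Lipschitz,
$$
\int K_h(x+t-v)f_j(x)\,dx=\int K_h(x-v)f_j(x)\,dx+O(a_0).
$$
The remaining term is
$$
\int\{K_h(x+X_j(x)-v)-K_h(x+t-v)\}f_j(x)\,dx=O(h\cdot h^{-2}\cdot a_1h)=O(a_1).
$$
If $a_0=O(h)$, the window lies within $O(h)$ of $v$. By the mean value theorem, the last integrand is then
$$
K_h'(x-v)(X_j(x)-t)f_j(v)+O(a_0a_1h^{-2}+a_1).
$$
Integrate over a range of length $O(h)$ and use $\int K_h'=0$. ∎

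**Lemma 4.** *Let $h,b\to0$. The following hold on $\mathcal E$.*

*(a) If $h\ge\lambda$ and $b\ge\Lambda$, then $\|\hat f-m_h\|_I=O(\rho+\lambda/\sqrt h)$. If also $\rho\le h$, then (5) holds with $O$ in place of $O_p$.*

*(b) If $h\ge\Lambda$, then $\|\check f-m_h\|_I=O(\Lambda/\sqrt h)$, and (6) holds with $O$ in place of $O_p$.*

**Proof.** *Step 1: the smoothed estimator.* Note that $\lambda\le\Lambda\le\rho\to0$. Smoothing $H$ or $e$ with $W_b$ causes a bias of order $b^\gamma$. By Lemma 2(i), $\hat H-H=O(\rho)$ on $[0,1]$. On $[2\kappa,1-2\kappa]$, Lemma 2(iii) and $\int W'=0$ give
$$
(\hat H-H)'=O\big(b^\gamma+b^{-1}\Lambda\sqrt{b+\Lambda}\big)=O(\rho).
$$
Put $\hat H_1:=\hat H$ and $\hat H_0:=u-\hat H$. By (2), $\hat f$ is the function $F$ of Lemma 3 with $X=X^{(1)}+X^{(2)}$, where
$$
X^{(1)}:=\sum_d(2d-1)(\hat Q_d-Q_d)\circ\hat H_d,\qquad X^{(2)}:=\sum_d(2d-1)(Q_d\circ\hat H_d-Q_d\circ H_d).
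$$
We have $X=O(\rho)$ on $[0,1]$. On each $B_j$, the derivative of $X^{(2)}$ is $O(\rho)$. Apply Lemma 2(ii), with $\tau=\lambda$, at the point $H_d^{-1}(\hat H_d(u))$, which is a Lipschitz function of $u$. This shows that $X^{(1)}$ is $\lambda$-regular on $B_j$. By (8), Lemma 3 applies with $a_0=C\rho$ and $a_1=C(\rho+\lambda/\sqrt h)$, which gives the first claim of (a).

Next apply Lemma 2(ii) at $u$ itself, with $\tau=C\rho$. The product $\delta'\omega_*$ equals $q_1'/e$ when $d=1$ and $-q_0'/(1-e)$ when $d=0$. Hence, on $B_j$,
$$
X=-\sum_{d,z}\delta'\omega_*(\cdot,d,z)\,\xi_{dz}+X^{(2)}+O(\lambda\sqrt\rho). \tag{10}
$$

*Step 2: the unsmoothed estimator.* Use the same decomposition with $\check H$. Now
$$
X^{(2)}=\frac{w}{e(1-e)}(\check H-H)+O(\Lambda^2).
$$
Lemma 2(ii), with $\tau=C\Lambda$, and Lemma 2(iii) give
$$
X=-\sum_{d,z}\delta'\omega_{\rm IV}(\cdot,d,z)\,\xi_{dz}+\frac{w\,u\,\chi(1)}{p(1-p)\pi c}+O(\Lambda^{3/2}) \tag{11}
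$$
on $B_j$. So $X$ is $\Lambda$-regular there, and $X=O(\Lambda)$ on $[0,1]$. Lemma 3 applies with $a_0=C\Lambda$ and $a_1=C\Lambda/\sqrt h$, which gives the first claim of (b).

*Step 3: linearization.* Insert (10) or (11) into the second conclusion of Lemma 3. The remainder in that lemma is bounded by the remainder claimed in (5) or (6), since $\rho\le h$ or $\Lambda\le h$, respectively.

The middle terms of (10) and (11) have Lipschitz constants $O(\rho)$ and $O(\Lambda)$, and they contribute these amounts because $\int K_h'=0$. The last terms contribute $O(\lambda\sqrt\rho/h)$ and $O(\Lambda^{3/2}/h)$.

In the first term, replace $f_j(v)$ by $f_j(x)$, at a cost of $O(\lambda)$ or $O(\Lambda)$, and change variables back to $u$. Then integrate by parts:
$$
-\sum_{j,d,z}\int_{B_j}\{K_h(\delta-v)\}'\,\omega\,\xi_{dz}\,du
=\sum_{j,d,z}\int_{B_j}K_h(\delta-v)\,\omega\,d\xi_{dz}+\sum_{j,d,z}\int_{B_j}K_h(\delta-v)\,\omega'\xi_{dz}\,du .
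$$
The first sum on the right is $(\mathbb P_n-\mathbb P)[\omega K_h(\Delta-v)]$. The second is $O(\lambda)$ for $\omega_*$ and $O(\Lambda)$ for $\omega_{\rm IV}$. ∎

**Proof of Theorem 1.** By Assumptions 1(d) and 3, $\|m_h-f\|_I=O(h^\beta)$. Apply Lemmas 1 and 4. ∎

**Proof of Theorem 2.** In (a), $\rho\sqrt{nh}\to0$ and $\varsigma<1/3$ imply $\rho\log n/h\to0$. So Lemma 4 applies, and the remainder in (5) is $o_p((nh)^{-1/2})$. The same holds for the remainder in (6) in case (b).

In both cases $\omega$ is bounded, with $\mathrm E[\omega\mid U]=1$ and $\mathrm E[\omega^2\mid U]=1+w^2/(\nu\delta'^2)$. Therefore
$$
h\operatorname{Var}[\omega K_h(\Delta-v)]=\int K(x)^2V(v+hx)\,dx-h\,m_h(v)^2=V(v)\|K\|_2^2+O(h), \tag{12}
$$
uniformly over $I$ and $\Theta$. In case (b), the constant depends on the fixed $\pi$. The summands are $O(1/h)$ and $nh\to\infty$, so Lindeberg's theorem applies. ∎

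## Appendix B Proofs of Theorems in Section 4

Lemmas 5 and 6 are versions of known arguments (Donoho, 1994; Korostelev and Nussbaum, 1999). We prove them in the form we need. Let
$$
\operatorname{bias}(K):=\sup\Big\{\Big|\int Kg-g(0)\Big|:[g]_\beta\le1\Big\}.
$$

**Lemma 5.** *$A_\beta$ is finite, and for every $\epsilon>0$:*

*(i) some $K$ satisfying Assumption 3 has $\operatorname{bias}(K)+\|K\|_2\le A_\beta+\epsilon$;*

*(ii) some $\Psi\in C_c^\infty$ has a derivative $\psi$ with $[\psi]_\beta<1$, $\|\psi\|_2<1$ and $\psi(0)>A_\beta-\epsilon$.*

**Proof.** By Taylor's formula and the equivalence of norms on polynomials, on any unit interval the derivatives of $g$ up to order $\underline\beta$ are bounded by a constant times the sum of $[g]_\beta$ and the $L^2$ norm of $g$ on that interval. Thus
$$
A(S):=\sup\{g(0):[g]_\beta\le1,\ \|g\|_{L^2[-S,S]}\le1\}
$$
is finite for $S\ge1$. By the Arzelà–Ascoli theorem and Fatou's lemma, $A(S)\downarrow A_\beta$ as $S\to\infty$.

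(i) Consider pairs $(g_1,g_2)$ with $[g_1]_\beta<\infty$ and $g_2\in L^2[-S,S]$. On the subspace of pairs $(g,g)$, the functional $g(0)$ is dominated by the seminorm $A(S)([g_1]_\beta\vee\|g_2\|_2)$. A Hahn–Banach extension has the form
$$
\Big\{g_1(0)-\int Kg_1\Big\}+\int Kg_2
$$
for some $K\in L^2[-S,S]$. Hence $\operatorname{bias}(K)+\|K\|_2\le A(S)$.

Convolve $K$ with $\phi(\cdot/\tau)/\tau$, where $\phi\in C_c^\infty$ has unit integral and vanishing moments of orders $1,\dots,\underline\beta$. As $\tau\to0$, the bias changes by $O(\tau^\beta)$ and the norm by $o(1)$. Finite bias forces the moment conditions of Assumption 3.

(ii) Take a nearly extremal $g$ and convolve it with a narrow smooth probability density. The result is feasible, is still nearly extremal, and has bounded derivatives of all orders. Multiply it by $\phi_0(\cdot/S)$, where $\phi_0\in C_c^\infty$ and $0\le\phi_0\le1=\phi_0(0)$. By Leibniz's rule, the seminorm of the product is at most $1+o(1)$ as $S\to\infty$.

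Now subtract the multiple of $\phi_0(\cdot/S')$ that makes the integral zero. As $S'\to\infty$, this correction tends to zero in sup-norm, in $L^2$ and in $[\cdot]_\beta$. Finally, multiply by a constant slightly below one. ∎

**Lemma 6.** *Let $N=N_n\to\infty$. For $\sigma\in\{\pm1\}^N$, let $P_\sigma$ have density $1+\sum_k\ell_{k,\sigma_k}$ with respect to a probability measure $P$. Suppose that $\ell_{k,\pm}$ have $P$-mean zero and vanish outside disjoint sets $S_k$. Suppose also that $\max_{k,\pm}\|\ell_{k,\pm}\|_\infty\to0$ and that $n\int\ell_{k,\pm}^2\,dP\le(2-\epsilon)\log N$ for a fixed $\epsilon>0$. Then*
$$
\sup_{\hat\sigma}\,2^{-N}\sum_\sigma P_\sigma^{\otimes n}[\hat\sigma=\sigma]\to0 .
$$

**Proof.** A Poisson sample size with mean $n':=n+n^{2/3}$ exceeds $n$ with probability tending to one. So it suffices to treat the Poisson experiment. Its likelihood ratio is $\prod_k\mathcal L_{k,\sigma_k}$, where $\mathcal L_{k,\pm}$ is the product of $1+\ell_{k,\pm}$ over the observations in $S_k$. Under $P$, these factors are independent across $k$ and have mean one. The largest average success probability is therefore
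$$
\prod_k\Big(1-\tfrac12\mathrm E[\mathcal L_{k,+}\wedge\mathcal L_{k,-}]\Big).
$$
Fix $k$, and put $x:=1+\ell_{k,+}$, $y:=1+\ell_{k,-}$ and $\Gamma:=\log(\mathcal L_{k,+}/\mathcal L_{k,-})$. The Hellinger affinity satisfies
$$
\mathfrak a:=\mathrm E\sqrt{\mathcal L_{k,+}\mathcal L_{k,-}}=\exp\Big(-\frac{n'}2\int(\sqrt x-\sqrt y)^2dP\Big)\ge N^{-1+\epsilon/2-o(1)} .
$$
Under the law $\bar P$ with density $\sqrt{\mathcal L_{k,+}\mathcal L_{k,-}}/\mathfrak a$, the sample is a Poisson process with intensity $n'\sqrt{xy}\,dP$. There, $\Gamma$ has variance $O(\log N)$ and mean
$$
n'\int\{\sqrt{xy}\log(x/y)-(x-y)\}\,dP=O\Big(n\int|x-y|^3dP\Big)=o(\log N).
$$
By Jensen's inequality, uniformly in $k$,
$$
\mathrm E[\mathcal L_{k,+}\wedge\mathcal L_{k,-}]=\mathfrak a\,\mathrm E_{\bar P}\exp(-|\Gamma|/2)\ge N^{-1+\epsilon/2-o(1)} .
$$
Hence the product tends to zero. ∎

**Proof of Theorem 3.** Let $(V,\nu,\omega)$ stand for $(V_*,\nu_*,\omega_*)$ in (a) and (b), and for $(V_{\rm IV},\nu_{\rm IV},\omega_{\rm IV})$ in (c). For a number $V'>0$, set
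$$
h:=\left(\frac{2V'\log n}{(2\beta+1)L^2n}\right)^{1/(2\beta+1)},\qquad\text{so that}\qquad A_\beta Lh^\beta=\mathcal C(V')\,r_n . \tag{13}
$$

*Step 1: upper bounds.* Fix $V'>\bar V$. For small $\varepsilon$, $\theta\in\Theta_\varepsilon$ and $v\in I$, the equation $\delta(u)=v$ has exactly one root on each branch of $\theta^\circ$, within $O(\varepsilon)$ of the root at $\theta^\circ$, and no others. So we can choose $\varepsilon$ such that $\sup_{\Theta_\varepsilon}\max_IV<V'$.

Take $K$ from Lemma 5(i). In (b), take $b=\Lambda^{2/(2\gamma+1)}$, so that $\rho=2s_n=o(r_n)$. Since $r_n\asymp h^\beta=o(h)$ and $\lambda/\sqrt h\asymp r_n$, the remainder in (5) is $o(r_n)$ on $\mathcal E$. The same is true of (6) whenever $\pi$ is fixed.

Let $S(v):=(\mathbb P_n-\mathbb P)[\omega K_h(\Delta-v)]$. By (12), (13) and Bernstein's inequality, there is an $\epsilon'>0$ such that
$$
\Pr\big[|S(v)|>\|K\|_2Lh^\beta\big]\le2h^{1+\epsilon'}
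$$
uniformly over $I$ and $\Theta_\varepsilon$. A union bound controls $S$ on a grid of mesh $h/\log n$.

On each branch, $\omega K_h'(\delta-v)$ has total variation $O(h^{-2})$ and support of length $O(h)$. Integrating by parts against $\xi_{dz}-\xi_{dz}(u_j(v))$ gives $S'=O(\lambda h^{-3/2})$ on $\mathcal E$. So $S$ varies by $o(r_n)$ between grid points. With probability tending to one uniformly over $\Theta_\varepsilon$, the sup-norm error is therefore at most
$$
Lh^\beta\{\operatorname{bias}(K)+\|K\|_2+o(1)\}.
$$
Taking $V'$ close to $\bar V$ and $\epsilon$ small in Lemma 5 proves the upper bounds.

*Step 2: preparing the center.* For the lower bounds, fix $\varepsilon>0$, a number $V'<\bar V$, and a point $v^*\in I$ with $V(v^*)=\bar V$. If $\beta$ is an integer, we first modify $\theta^\circ$ so that $f^{(\beta)}(v^*)=0$.

Let $\phi_0$ be as in the proof of Lemma 5. Let $\phi\in C_c^\infty$ have unit integral and vanishing moments of orders $1,\dots,\beta$. Let $\phi_1$ be $\phi_0-\phi_0*\{\phi(\cdot/S)/S\}$, normalized so that $\phi_1(0)=1$. The moments of $\phi_1$ of orders $0,\dots,\beta$ vanish, so $\phi_1=\phi_2^{(\beta+1)}$ for some $\phi_2\in C_c^\infty$. The convolution is $O(1/S)$, so for large $S$,
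$$
|f^{(\beta)}(v^*)|\,\|1-\phi_1\|_\infty<L .
$$
Keep $(q_0,e,c,p)$, and change $\delta$ by replacing its first inverse branch with
$$
u_1(v)-\operatorname{sgn}(u_1')\,f^{(\beta)}(v^*)\,\tau^{\beta+1}\phi_2((v-v^*)/\tau).
$$
This subtracts $f^{(\beta)}(v^*)\phi_1((v-v^*)/\tau)$ from $f^{(\beta)}$. It changes $q_1$ by $o(1)$ in $C^2$ as $\tau\to0$. For a small fixed $\tau$, we obtain a smooth interior point in $\Theta_{\varepsilon/2}$ with $V(v^*)>V'$ and $f^{(\beta)}(v^*)=0$. Below, symbols without a superscript refer to this center, or to $\theta^\circ$ if $\beta$ is not an integer.

*Step 3: the least favorable DGPs.* Take $\Psi$ and $\psi$ from Lemma 5(ii). Choose points $v_1,\dots,v_N\in I$ within $1/\log n$ of $v^*$, spaced $h\log n$ apart, with $N\asymp1/(h\log^2n)$. Then $\log N\sim\log n/(2\beta+1)$. For $\sigma\in\{\pm1\}^N$, put
$$
\varphi(u):=Lh^{\beta+1}\sum_k\sigma_k\Psi\Big(\frac{\delta(u)-v_k}h\Big).
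$$
Define the following constants, with all functions evaluated at $u_j^*:=u_j(v^*)$:
$$
t_j:=\frac1{V(v^*)\,\delta'^2},\qquad\alpha_{dj}:=t_j\Big\{\delta'+\frac{(d-e)w}\nu\Big\},\qquad g_j:=t_j\Big\{\delta'^2+\frac{w^2}\nu\Big\}.
$$
Let $\mu_{zj}:=0$ in case (a), and $\mu_{zj}:=-e_z(1-e_z)t_jw/\nu$ in case (c). Define $\theta^\sigma$ by keeping $p$ and setting, on each $B_j$,
$$
q_d^\sigma:=q_d-\alpha_{dj}\,q_d'(u_j^*)\,\varphi,\qquad e_z^\sigma:=e_z+\mu_{zj}\,\varphi' . \tag{14}
$$
Nothing changes outside the sets $B_j$. In case (a), $(e,c,p)$ does not change at all. By the definition of $w$ and by (7),
$$
\delta^\sigma=\delta-g_j\varphi\ \text{ on }B_j,\qquad\sum_jf_j(v^*)\,g_j=1. \tag{15}
$$

*Step 4: the perturbed density.* Use the coordinate $x=(\Delta-v_k)/h$ and put $\tau:=\sigma_kLh^\beta$. On branch $j$, the perturbation moves $x$ to $x-\tau g_j\Psi(x)$. By the implicit function theorem, the inverse map is $x_j(y)=y+\tau g_j\Psi(y)+O(\tau^2)$ in every $C^m$ norm, and it is the identity outside a fixed interval. The new density at $v_k+hy$ is $\sum_jf_j(v_k+hx_j(y))\,x_j'(y)$. Hence, by (15),
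$$
f^\sigma(v)-f(v)=Lh^\beta\sum_k\sigma_k\,\psi_{k,\sigma_k}\Big(\frac{v-v_k}h\Big), \tag{16}
$$
where the $\psi_{k,\pm}$ have a common compact support and converge to $\psi$ in every $C^m$ norm, uniformly in $k$.

*Step 5: membership in $\Theta_\varepsilon$.* The derivative of (16) of order $\underline\beta$ is $O(h^{\beta-\underline\beta})$. So pairs of points at distance at least $h\log n/2$ contribute $o(1)$ to the Hölder quotient of (16). Closer pairs meet at most one bump and contribute at most $L[\psi]_\beta+o(1)$.

For the closer pairs that meet a bump, the Hölder quotient of $f$ is $o(1)$. This follows from smoothness when $\beta$ is not an integer, and from Step 2 when it is. Therefore
$$
[f^\sigma]_\beta\le\big([f]_\beta\vee L[\psi]_\beta\big)+o(1)<L .
$$
Next, $\|q_d^\sigma-q_d\|_{C^2}=O(h^{\beta-1})\to0$. So Assumption 1(a) and 1(c) continue to hold.

In case (c), $e$ and $c$ change by fixed multiples of $\varphi'$ on each branch. If $\gamma<\beta$, then $\|\varphi'\|_{C^\gamma}=O(h^{\beta-\gamma})\to0$. If $\gamma=\beta$, the derivatives of $\varphi'$ up to order $\underline\beta$ tend to zero, and rescaling gives
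$$
[\varphi']_\beta\le L\max_j|\delta'(u_j^*)|^{\beta+1}+o(1).
$$
This bound does not depend on $\psi$ or $V'$, and Step 2 changes it and the $\mu_{zj}$ by arbitrarily little. One finite threshold for $M$ therefore suffices. In all cases, $\theta^\sigma\in\Theta_\varepsilon$ for large $n$.

*Step 6: the likelihood.* At the center, the density of $(Y,D,Z)$ at $(q_d(u),d,z)$ is
$$
\Pr[Z=z]\;e_z(u)^d(1-e_z(u))^{1-d}/q_d'(u),
$$
and the same formula holds for $\theta^\sigma$. Different bumps change this density on disjoint sets, and each bump alone defines a probability law. So the likelihood ratio has the form required in Lemma 6.

We have $q_d^\sigma(u)=q_d(u+O(h^{\beta+1}))$. On the $k$-th bump of branch $j$, and uniformly in $\pi$ in case (a), it follows that
$$
\ell_{k,\sigma_k}(q_d^\sigma(u),d,z)=\varphi'(u)\Big\{\alpha_{dj}+\mu_{zj}\frac{d-e_z}{e_z(1-e_z)}(u_j^*)\Big\}+o(h^\beta).
$$
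In case (a), the braces equal $t_j\delta'\omega_*$. In case (c), they equal $t_j\{\delta'+(e_z-e)w/\nu_{\rm IV}\}=t_j\delta'\omega_{\rm IV}$. In both cases their mean square given $U=u_j^*$ is $t_jg_j$.

The integral of $\varphi'^2$ over this bump is $(1+o(1))L^2h^{2\beta+1}|\delta'(u_j^*)|\,\|\psi\|_2^2$. Also $|\delta'(u_j^*)|\,t_j=f_j(v^*)/V(v^*)$. By (15) and (13),
$$
n\int\ell_{k,\pm}^2\,dP=(1+o(1))\frac{nL^2h^{2\beta+1}\|\psi\|_2^2}{V(v^*)}=(2+o(1))\,\frac{V'\|\psi\|_2^2}{V(v^*)}\,\log N .
$$
Since $V'\|\psi\|_2^2<V(v^*)$, Lemma 6 applies.

*Step 7: conclusion.* Let $t<\mathcal C(V')\psi(0)/A_\beta$. Given an estimator $T$, set $\hat\sigma_k:=\operatorname{sgn}(T(v_k)-f(v_k))$. By (13) and (16), for large $n$ the event $\|T-f^\sigma\|_I\le tr_n$ implies $\hat\sigma=\sigma$. Lemma 6 gives $\mathcal R_n(tr_n;\Theta_\varepsilon)\to1$. Taking $V'$ close to $\bar V$ and $\psi(0)$ close to $A_\beta$ proves (a) and the lower bound in (c). The lower bound in (b) is part (a). ∎

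**Proof of Theorem 4.** For the upper bound, use Lemmas 1 and 4 with $\|m_h-f\|_I=O(h^\beta)$. If $\gamma>\beta$, take $\hat f$ with $h=\lambda^{2/(2\beta+1)}$ and $b=\Lambda^{2/(2\gamma+1)}$. If $\gamma\le\beta$, take $\check f$ with $h=\Lambda^{2/(2\beta+1)}$.

For the lower bound, let $p=e=c=1/2$, $q_0(u)=u$ and $\delta(u)=\min J-1+\bar au$, where $\bar a:=|J|+2$. For large $M$ this is a smooth interior point, so Theorem 3(a) gives the lower bound of order $r_n$. It remains to prove the bound of order $s_n$.

Put $b:=\Lambda^{2/(2\bar\gamma+1)}$, so that $b^{\bar\gamma}=s_n$. Choose points $x_1,\dots,x_N\in\delta^{-1}(I)$, spaced $b\log n$ apart, with $N\asymp1/(b\log n)$. By Assumption 2, $\log N\asymp\log n$. Take $\Psi\in C_c^\infty$ with $\Psi(0)=0$ and $\Psi'(0)=1$. For a small constant $\tau>0$, define
$$
\varphi(u):=\tau b^{\bar\gamma+1}\sum_k\sigma_k\Psi\Big(\frac{u-x_k}b\Big),
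$$
$$
e^\sigma:=\tfrac12+\varphi',\qquad q_1^\sigma(u):=q_1(u+2\varphi(u)),\qquad q_0^\sigma(u):=q_0(u-2\varphi(u)),
$$
and keep $c$ and $p$. Then $\delta^\sigma=\delta+2(2+\bar a)\varphi$. The calculation in Step 4 above gives $[f^\sigma]_\beta=O(\tau b^{\bar\gamma-\beta})$. Also $\|\varphi'\|_{C^\gamma}=O(\tau)$ and $\|\varphi\|_{C^2}\to0$. So these DGPs belong to $\Theta$ when $\tau$ is small and $n$ is large.

The ratios $e^\sigma/(q_1^\sigma)'$ and $(1-e^\sigma)/(q_0^\sigma)'$ are the same constants as at the center. Hence the law of $(Y,D)$ does not depend on $\sigma$. The remaining factor of the likelihood is
$$
\Pr[Z=z\mid D=d,Y=q_d^\sigma(u)]=\frac12\left\{1+\frac{(2z-1)(2d-1)\,\pi}{2\{1+2(2d-1)\varphi'(u)\}}\right\}.
$$
Thus $\ell_{k,\pm}=O(\pi\tau b^{\bar\gamma})$ on a set of probability $O(b)$, and
$$
n\int\ell_{k,\pm}^2\,dP\le C\tau^2n\pi^2b^{2\bar\gamma+1}=C\tau^2\log n .
$$
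Lemma 6 applies for small $\tau$. Finally,
$$
f^\sigma(\delta(x_k))=\{\bar a+2(2+\bar a)\,\sigma_k\tau s_n\}^{-1}.
$$
So an estimator whose error is below a small multiple of $s_n$ recovers $\sigma$. Lemma 6 then gives $\mathcal R_n(t_1s_n;\Theta)\to1$ for some $t_1>0$. ∎
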